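\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\RM}{\mathrm{RM}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{When Is Clipping the Projection of a Random Point onto a Codeword Polytope?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection algorithms for the parity polytope usually begin by clipping the input to the unit cube. For long random inputs, the clipped point is often the answer already. We ask how many parity checks can be imposed at once before this fails. The input has i.i.d.\ components, and each of the linearly independent checks is declared even or odd at random. For input laws symmetric about $1/2$, all checks may be even.

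In this paper, we show that the critical number of checks per component is the mean binary entropy of the clipped input. No linear code does better, and Reed--Muller codes attain this threshold for every input law. With more checks and inputs of finite variance, the projection approaches an explicit soft clipping, in mean square per component, if and only if the codes achieve the capacity of an associated channel in the sense of vanishing equivocation per bit. We also determine the exponential order of the largest volume of a $0/1$-polytope in $\mathbb{R}^n$ with at most $2^{Rn}$ vertices, for every fixed $R\in(0,1)$. Reed--Muller codes attain it.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{aximum-likelihood} decoding of a binary linear code is a linear program over the \emph{codeword polytope}, the convex hull of the code. This problem is NP-hard~\cite{BMT}. Linear programming (LP) decoding~\cite{Feldman} therefore treats the checks separately, and its implementation by the Alternating Direction Method of Multipliers (ADMM)~\cite{Barman} projects onto one parity polytope at a time.

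Gensheimer et al.~\cite{Source} compute this projection by fixing components and passing between even and odd parity polytopes. Their experiments show that, for random inputs of large dimension, the recursion is rarely entered, because clipping each component to $[0,1]$ already gives a point of the polytope. A single long check is thus invisible to the projection. How many checks can be invisible together, and what does the projection look like when there are more?

In this paper, we answer both questions for inputs $X\in\mathbb{R}^n$ with i.i.d.\ components and independent, uniformly random parities. Let $\bar h$ be the mean binary entropy of a clipped component, and let the code rates tend to $R\in(0,1)$.
\begin{enumerate}
\item If $R<1-\bar h$, then clipping is the projection with exponentially small probability, for all linear codes (Theorem~\ref{thm:converse}). If $R>1-\bar h$, then for Reed--Muller codes it is exactly the projection with probability tending to one (Theorem~\ref{thm:rm}).
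\item If $R<1-\bar h$ and $\E X_1^2<\infty$, then the role of clipping is taken by the solution $U$ of the scalar equations $U_i+\beta\log\frac{U_i}{1-U_i}=X_i$, for a suitable $\beta>0$. The projection is at expected squared distance $o(n)$ from $U$ if and only if the codes have equivocation $o(n)$ on an explicit channel of capacity $R$ (Theorem~\ref{thm:soft}).
\item The largest volume of a $0/1$-polytope with at most $2^{Rn}$ vertices is $2^{n(v(R)+o(1))}$, where $v$ is given by a one-dimensional integral (Theorems~\ref{thm:upper} and~\ref{thm:volume}).
\end{enumerate}
In the first two statements, the input is independent of the parities. They describe the polytopes and make no claim about the iterates of a running decoder.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:polytopes} introduces the polytopes and bounds the number of invisible checks, and Section~\ref{sec:idea} explains our approach in an example. In Section~\ref{sec:fixing}, we prove a membership criterion, which Section~\ref{sec:rm} verifies for Reed--Muller codes. Section~\ref{sec:soft} treats rates below the threshold, and Section~\ref{sec:volume} treats volumes. Section~\ref{sec:values} lists some thresholds, and Section~\ref{sec:conclusion} concludes.

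\section{Related Work}\label{sec:related}

Projections onto a single parity polytope are computed by Barman et al.~\cite{Barman}, Zhang and Siegel~\cite{ZS} and Gensheimer et al.~\cite{Source}. The probability that clipping fails for one check is measured in~\cite{Source}. The faces of general codeword polytopes are studied by Barahona and Gr\"otschel~\cite{BG}.

The closest geometric result is due to Dyer, F\"uredi and McDiarmid~\cite{DFM}. They show that independent random vertices of the cube span most of its volume once their number passes $(2/\sqrt e+o(1))^n$. The comparison of a $0/1$-polytope with a level set of the entropy comes from their paper, and Theorem~\ref{thm:converse} adapts their first-moment bound to cosets. Their method is developed further in work on facet numbers, from B\'ar\'any and P\'or~\cite{BP} to Friedland~\cite{Friedland}. Its containment proofs use the independence of the vertices, which a fixed linear code does not have. For a given number of vertices, the upper bound of B\'ar\'any and F\"uredi~\cite{BF} and the random construction of Giannopoulos and Hartzoulaki~\cite{GH} determine the largest volume up to a factor $2^{O(n)}$. At fixed rate, we reduce this factor to $2^{o(n)}$. Our use of the Pr\'ekopa--Leindler inequality is in the spirit of Bobkov and Ledoux~\cite{BL}.

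Reed--Muller codes achieve capacity on erasure channels by Kudekar et al.~\cite{Kudekar}, and on symmetric channels by Reeves and Pfister~\cite{RP} and Abbe and Sandon~\cite{AS}. Our membership criterion needs a different property, namely a nearly uniform syndrome. This is known as resolvability~\cite{HV} or smoothing. Pathegama and Barg~\cite{PB} prove it for Reed--Muller codes under Bernoulli noise, at larger rates than we can allow. We therefore include a full proof of the estimate we need, as an auxiliary result (Lemma~\ref{lem:smooth}). It follows the boosting scheme of Abbe and Sandon~\cite{Camellia}, which combines a weak entropy bound, random subspaces and an orthogonal decomposition.

Section~\ref{sec:soft} uses the near-independence of the outputs of good codes~\cite{SV}, a differentiation argument familiar from area theorems~\cite{MMRU}, and Marton's inequality~\cite{Marton}. We know of no earlier characterization of capacity-achieving codes by Euclidean projections.

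\section{Even and Odd Codeword Polytopes}\label{sec:polytopes}

Let $C\subseteq\F^n$ be a linear code defined by $k$ independent checks, so that its rate is $R=1-k/n$. Declaring each check even or odd selects one of the $2^k$ cosets $A$ of $C$. For $S\subseteq\{0,1\}^n$, we write $\cP(S)$ for the convex hull of $S$. For the single check on all components, the two polytopes $\cP(A)$ are the even and the odd parity polytope.

In probabilistic statements, $A$ is a uniformly random coset, independent of the input, and $\E_A$ is the average over $A$. The reflections $x_i\mapsto1-x_i$ permute the polytopes $\cP(A)$ transitively. Hence, if the input law is symmetric about $1/2$, our statements on projections also hold with $A=C$.

Let $U=\Pi_{[0,1]^n}(X)$ be the clipped input, where $\Pi$ denotes Euclidean projection. Since $\cP(A)\subseteq[0,1]^n$, we have
\[
\Pi_{\cP(A)}(X)=U\quad\Longleftrightarrow\quad U\in\cP(A).
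\]
So it suffices to study points $U\sim\mu^n$, where $\mu$ is a law on $[0,1]$.

Logarithms are binary, $h$ is the binary entropy function, and $\mathsf H$ is Shannon entropy. We put $H(u)=\sum_ih(u_i)$ and $\bar h(\mu)=\int h\,d\mu$, and we use the standard bound
\begin{equation}\label{eq:hbound}
h(t)^2\le4t(1-t).
\end{equation}
The vector $u^{i\to t}$ is $u$ with component $i$ replaced by $t$. A variable with law $\mu^{[\alpha]}$ is set to $1/2$ with probability $\alpha$ and is drawn from $\mu$ otherwise.

For $u\in[0,1]^n$, let $Q_u$ be the product measure on $\{0,1\}^n$ with mean $u$, and define
\[
D(u,A)=2^kQ_u(A),\qquad D(u,a)=D(u,a+C)\quad(a\in\F^n).
\]
This is the density, with respect to the uniform law on cosets, of $Z+C$ for $Z\sim Q_u$. In particular, $\E_AD(u,A)=1$. The function $D$ is affine in each $u_i$, and
\begin{equation}\label{eq:flip}
D(u^{i\to1-u_i},a)=D(u,a+e_i).
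\end{equation}
If $D(u,A)>0$, the \emph{barycenter} $b(u,A)=\E[Z\mid Z\in A]$ lies in $\cP(A)$. Its $j$-th component is $u_jD(u^{j\to1},A)/D(u,A)$, so
\begin{equation}\label{eq:bary}
b_j(u,A)-u_j=u_j(1-u_j)\,\frac{D(u^{j\to1},A)-D(u^{j\to0},A)}{D(u,A)}.
\end{equation}
We measure the non-uniformity of $Z+C$ by
\[
d_j(u)=\E_A\bigl|D(u^{j\to1},A)-D(u^{j\to0},A)\bigr|,\qquad
\Delta(C,\mu)=\E|D(U,A)-1|\quad(U\sim\mu^n).
\]

For $u\in(0,1)^n$, consider the affine function
\[
L_u(w)=\sum_{i=1}^n\bigl(w_i\log u_i+(1-w_i)\log(1-u_i)\bigr).
\]
By Gibbs' inequality, $L_u(w)\le-H(w)$ on the cube, with equality for $w=u$. These functions provide all the cuts that we need.

\begin{lemma}\label{lem:cut}
Let $\emptyset\ne S\subseteq\{0,1\}^n$.
\begin{enumerate}
\item[i)] If $u\in(0,1)^n$ and $w\in\cP(S)$, then $L_u(w)\le\log Q_u(S)$.
\item[ii)] If $u\in\cP(S)$, then $Q_u(S)\ge2^{-H(u)}$.
\end{enumerate}
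\end{lemma}
\begin{IEEEproof}
For $z\in S$, we have $L_u(z)=\log Q_u(z)\le\log Q_u(S)$, and i) follows by taking convex combinations. For ii), every vertex with positive weight in a representation of $u$ agrees with $u$ in all integral components. Restrict to this face of the cube and apply i) with $w=u$.
\end{IEEEproof}

\begin{theorem}\label{thm:converse}
For every linear code $C$, a point $u\in[0,1]^n$ lies in at most $2^{H(u)}$ of the $2^k$ polytopes $\cP(A)$. If $U\sim\mu^n$ and $R\le1-\bar h(\mu)-\delta$ with $\delta>0$, then
\[
\Pr[U\in\cP(A)]\le e^{-\delta^2n/2}+2^{-\delta n/2}.
\]
\end{theorem}
\begin{IEEEproof}
The numbers $Q_u(A)$ sum to one, so Lemma~\ref{lem:cut}~ii) gives the first claim. By Hoeffding's inequality, $H(U)\le k-\delta n/2$ except with probability $e^{-\delta^2n/2}$. This gives the second claim.
\end{IEEEproof}

\section{Geometrical Idea}\label{sec:idea}

For the opposite direction, we must prove that a point belongs to a polytope whose facets we do not know. As an example, let $u=(\frac25,\frac25,\frac25)$, and let $A$ consist of the four vectors of odd weight.

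\paragraph{Conditioning on the parity}
The measure $Q_u$ has mean $u$, but it is not supported on $A$. Conditioning on $A$ repairs the support and moves the mean to $b(u,A)=(\frac{13}{31},\frac{13}{31},\frac{13}{31})$. This only shows that $u$ is close to $\cP(A)$.

\paragraph{Fixing a component first}
If we fix the first component to $0$, the other two have odd parity, and the barycenter is $(0,\frac12,\frac12)$. If we fix it to $1$, they have even parity, and the barycenter is $(1,\frac4{13},\frac4{13})$. Doing this for each component gives six points of $\cP(A)$. The three of the first kind average to $\frac13(1,1,1)$, and the other three average to $\frac7{13}(1,1,1)$. Since $\frac13<\frac25<\frac7{13}$, we obtain $u\in\cP(A)$.

In general, the $2n$ barycenters surround $u$ if fixing one component hardly moves the others. By~\eqref{eq:bary}, this can be read off from the values of $D$ with two components fixed.

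\section{Fixing Two Components}\label{sec:fixing}

The next theorem makes the example precise. It does not require $u$ to stay away from the boundary of the cube.

\begin{theorem}\label{thm:fix}
Let $n\ge2$, let $u\in[0,1]^n$, and let $A$ be a coset. Suppose that
\[
\bigl|D(u^{i\to s,\,j\to t},A)-1\bigr|\le\frac1{2n}\qquad\text{for all }i\ne j\text{ and }s,t\in\{0,1\}.
\]
Then $u\in\cP(A)$.
\end{theorem}
\begin{IEEEproof}
By the separation theorem, it suffices to find, for every $\theta\in\mathbb{R}^n$, a point $w\in\cP(A)$ with $\theta^\top(w-u)\ge0$. Put $c_j=|\theta_j|u_j(1-u_j)$ and choose $i$ with $c_i$ maximal. Let $s=1$ if $\theta_i\ge0$, and $s=0$ otherwise.

Since $D$ is affine in each component, $D(u^{i\to s},A)\ge1-\frac1{2n}$. Hence $w=b(u^{i\to s},A)$ exists. It has $w_i=s$, so $\theta_i(w_i-u_i)\ge c_i$. For $j\ne i$, equation~\eqref{eq:bary} gives
\[
|\theta_j(w_j-u_j)|\le c_j\,\frac{1/n}{1-1/(2n)}\le\frac{2c_i}{2n-1}.
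\]
Therefore $\theta^\top(w-u)\ge c_i\bigl(1-\frac{2(n-1)}{2n-1}\bigr)\ge0$.
\end{IEEEproof}

We call a law $\mu'$ on $[0,1]$ a \emph{spread} of $\mu$ if there are $T\sim\mu$ and $T'\sim\mu'$ with $\E[T'\mid T]=T$.

\begin{theorem}\label{thm:transfer}
Let $C$ be a linear code of length $n\ge2$, let $U\sim\mu^n$, and let $\mu'$ be a spread of $\mu$ with $\mu'(\{0,1\})\ge\varepsilon>0$. Then
\[
\Pr[U\notin\cP(A)]\le4n^3\varepsilon^{-2}\Delta(C,\mu').
\]
\end{theorem}
\begin{IEEEproof}
Fix $i\ne j$ and put $g(u)=\E_A|D(u^{i\to s,j\to t},A)-1|$. By~\eqref{eq:flip}, this does not depend on $s,t\in\{0,1\}$. It is convex in each component, so $\E g(U)\le\E g(U')$ for $U'\sim(\mu')^n$, by Jensen's inequality applied to one component at a time. The event $U'_i,U'_j\in\{0,1\}$ has probability at least $\varepsilon^2$ and is independent of the other components. Hence $\Delta(C,\mu')\ge\varepsilon^2\E g(U')$.

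By Markov's inequality, each of the $4\binom n2\le2n^2$ conditions of Theorem~\ref{thm:fix} fails with probability at most $2n\varepsilon^{-2}\Delta(C,\mu')$.
\end{IEEEproof}

\section{Recursive Structure of Reed--Muller Codes}\label{sec:rm}

The code $\RM(r,m)$, with $m\ge1$, consists of the evaluations on $\F^m$ of the polynomials of degree at most $r$. It has length $n=2^m$ and rate $R=\Pr[\mathrm{Bin}(m,\frac12)\le r]$. Translations act transitively on its components.

Let $V\subseteq\F^m$ be a linear subspace of codimension $\ell\le r$. Its indicator has degree $\ell$, so $\RM(r,m)$ contains a copy of $\RM(r-\ell,m-\ell)$ supported on $V$. Since $\binom mj\le2^m/\sqrt m$, the rate of this shorter code is
\begin{equation}\label{eq:rate}
\Pr[\mathrm{Bin}(m-\ell,\tfrac12)\le r-\ell]\ge\Pr[\mathrm{Bin}(m,\tfrac12)\le r-\ell]\ge R-\ell/\sqrt m.
\end{equation}
The last inequality holds for all $\ell\ge0$. In particular, $R>\ell/\sqrt m$ implies $\ell\le r$.

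We first prove a weak bound for the shorter codes and then amplify it. Consider a code $B$ with a distinguished component $0$. A bounded measurable function $f(u,z)$ is \emph{alternating} for $B$ if it does not depend on $(u_0,z_0)$ and
\[
f(u,z+c)=(-1)^{c_0}f(u,z)\qquad\text{for all }c\in B.
\]
We write $\E_\nu f$ for the expectation of $f(U,Z)$, where the $U_i$ are i.i.d.\ with law $\nu$ and $Z\sim Q_U$ given $U$. The pairs $(U_i,Z_i)$ are independent.

\begin{lemma}\label{lem:weak}
Let $B$ be a linear code with a transitive automorphism group and rate at least $1-\bar h(\nu)+\gamma$, where $\gamma>0$. Then every alternating $f$ satisfies $(\E_\nu f)^2\le(1-\gamma^2)\E_\nu f^2$.
\end{lemma}
\begin{IEEEproof}
Let $N$ be the length of $B$. We have $\mathsf H(Z\mid U)=N\bar h(\nu)$, and $B$ has at most $2^{N(\bar h(\nu)-\gamma)}$ cosets. Hence $\mathsf H(Z\mid U,Z+B)\ge N\gamma$. By subadditivity and transitivity, $q=\Pr[Z_0=1\mid U,Z+B]$ satisfies $\E h(q)\ge\gamma$. Then~\eqref{eq:hbound} gives $\E(1-2q)^2\le1-\gamma^2$.

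The variable $Y=(-1)^{Z_0}f(U,Z)$ is a function of $(U,Z+B)$. Thus $\E_\nu f=\E[(-1)^{Z_0}Y]=\E[(1-2q)Y]$, and the Cauchy--Schwarz inequality finishes the proof.
\end{IEEEproof}

We use the orthogonal decomposition $g=\sum_Sg_S$ of a square-integrable function of independent variables~\cite[Sec.~8.3]{OD}. The maps $g\mapsto g_S$ are mutually orthogonal projections, and integrating out the variables in a set $V$ leaves $\sum_{S\cap V=\emptyset}g_S$. In particular, $g_S=0$ if $g$ does not depend on some variable in $S$.

\begin{lemma}\label{lem:smooth}
Let $C=\RM(r,m)$ have rate $R$. Let $\alpha\in(0,1)$, let $\ell\ge0$ be an integer, and suppose that $R-\ell/\sqrt m\ge1-\bar h(\nu)+\gamma$ with $\gamma>0$. Then
\[
\Delta(C,\nu^{[\alpha]})\le\frac{\sqrt2\,n}{\gamma}\exp\bigl(-\alpha\gamma^22^{\ell-2}\bigr).
\]
\end{lemma}
\begin{IEEEproof}
\paragraph{Reduction to one component}
Let $a,a'$ be independent and uniform in $\F^n$. By~\eqref{eq:flip}, $\E|D(u,a)-D(u,a+e_i)|=|1-2u_i|\,d_i(u)$. Adding the unit vectors of $a'$ one at a time gives
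\[
\E_A|D(u,A)-1|\le\E|D(u,a)-D(u,a+a')|\le\tfrac12\sum_id_i(u).
\]
Let $\psi(u,a)$ be the sign of $D(u^{0\to0},a)-D(u^{0\to0},a+e_0)$, where zero has sign zero. It is constant on cosets and changes sign when $e_0$ is added. Hence $\frac12d_0(u)=\E[D(u^{0\to0},a)\psi(u,a)]$. This is the mean under $Q_u$ of
\[
f(u,z)=\psi(u,z^{0\to0}).
\]
The function $f$ is alternating for $C$, and $|f|\le1$. By transitivity, $\Delta(C,\nu^{[\alpha]})\le n\,\E_{\nu^{[\alpha]}}f$.

\paragraph{Large sets have little weight}
Let $J$ contain each component independently with probability $\alpha$. Obtain $f_J$ from $f$ by setting $u_j=1/2$ and averaging uniformly over $z_j$, for all $j\in J$. Each $f_J$ is alternating, and so is $g=\E_Jf_J$. Moreover, $\E_\nu g=\E_{\nu^{[\alpha]}}f$.

We take norms and decompositions with respect to $\E_\nu$. Since $(f_J)_S=0$ unless $J\cap S=\emptyset$, the Cauchy--Schwarz inequality gives $\|g_S\|^2\le(1-\alpha)^{|S|}\E_J\|(f_J)_S\|^2$. With $\|f_J\|\le1$, we obtain
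\begin{equation}\label{eq:tail}
\sum_{|S|>\tau}\|g_S\|^2\le e^{-\alpha\tau}\qquad\text{for all }\tau>0.
\end{equation}

\paragraph{Small sets cannot have most of the weight}
Let $V$ be a linear subspace of codimension $\ell$. If the variables outside $V$ are fixed, then $g$ is alternating for the code $\RM(r-\ell,m-\ell)$ on $V$. By~\eqref{eq:rate}, Lemma~\ref{lem:weak} applies. Averaging its conclusion over the fixed variables yields $\sum_{S\cap V=\emptyset}\|g_S\|^2\le(1-\gamma^2)\|g\|^2$.

Now choose $V$ uniformly. Only sets with $0\notin S$ contribute, and such a set meets $V$ with probability at most $|S|2^{-\ell}$. With~\eqref{eq:tail}, it follows that
\[
\gamma^2\|g\|^2\le\sum_S\Pr[S\cap V\ne\emptyset]\,\|g_S\|^2\le\tau2^{-\ell}\|g\|^2+e^{-\alpha\tau}.
\]
For $\tau=\gamma^22^{\ell-1}$, we get $\|g\|^2\le2\gamma^{-2}e^{-\alpha\tau}$. The claim follows from $\E_\nu g\le\|g\|$.
\end{IEEEproof}

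We can now show that the threshold in Theorem~\ref{thm:converse} is attained.

\begin{theorem}\label{thm:rm}
Let $\mu$ be any law on $[0,1]$, and let $U\sim\mu^n$. If $C=\RM(r,m)$ has rate $R\ge1-\bar h(\mu)+\delta$ with $\delta>0$, then
\[
\Pr[U\notin\cP(A)]\le2^9n^4\delta^{-3}\exp\bigl(-\delta^5\,2^{\delta\sqrt m/4-10}\bigr).
\]
As $m\to\infty$, the bound tends to zero for fixed $\delta$, and even for $\delta=14\log m/\sqrt m$.
\end{theorem}
\begin{IEEEproof}
Let $\varepsilon=\delta/4$ and $T\sim\mu$. We define $T'$ by one of three rules:
\begin{enumerate}
\item With probability $1-2\varepsilon$, let $T'=T$.
\item With probability $\varepsilon$, draw $T'\in\{0,1\}$ with mean $T$.
\item With probability $\varepsilon$, draw $T'$ with mean $T$ from $\{0,\frac12\}$ if $T\le\frac12$, and from $\{\frac12,1\}$ otherwise.
\end{enumerate}
The law $\mu'$ of $T'$ is a spread of $\mu$ with $\mu'(\{0,1\})\ge\varepsilon$. Let $\alpha$ be the probability that the third rule is used and returns $1/2$. By~\eqref{eq:hbound} and $\bar h(\mu)\ge\delta$,
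\[
\alpha=2\varepsilon\,\E\min(T,1-T)\ge\tfrac\varepsilon2\,\bar h(\mu)^2\ge\delta^3/8.
\]
Let $\nu$ be the law of $T'$ conditioned on the complement of this event. Then $\mu'=\nu^{[\alpha]}$, and the first rule gives $\bar h(\nu)\ge(1-2\varepsilon)\bar h(\mu)\ge\bar h(\mu)-\delta/2$.

Hence Lemma~\ref{lem:smooth} applies with $\ell=\lfloor\delta\sqrt m/4\rfloor$ and $\gamma=\delta/4$. Here $\alpha\gamma^22^{\ell-2}\ge\delta^52^{\delta\sqrt m/4-10}$. Theorem~\ref{thm:transfer} now gives the bound, with the constant $256\sqrt2\le2^9$. For $\delta=14\log m/\sqrt m$, the exponent has order $m\log^5m$, while the factor in front is $2^{O(m)}$.
\end{IEEEproof}

\section{The Projection Below the Threshold}\label{sec:soft}

In this section, we consider an arbitrary sequence of linear codes with $n\to\infty$ and rates tending to $R\in(0,1)$.

Let $\mu$ satisfy $\bar h(\mu)=1-R$, let $U\sim\mu^n$, and let $Z\sim Q_U$ given $U$. The channel that adds $Z_i$ to the $i$-th bit and reveals $U_i$ is memoryless and symmetric, with capacity $R$. The equivocation of a uniform codeword on this channel is $\mathsf H(Z\mid U,Z+C)$. We call the sequence \emph{capacity-achieving for $\mu$} if this equivocation is $o(n)$. Define
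\[
\Phi(u)=\E_A[D(u,A)\log D(u,A)]\ge0,
\]
which is $k$ minus the entropy of $Z+C$ under $Q_u$. Then $\E\Phi(U)=k-n\bar h(\mu)+\mathsf H(Z\mid U,Z+C)$. So the sequence is capacity-achieving if and only if $\E\Phi(U)=o(n)$.

We use the following consequence of Marton's inequality~\cite{Marton}. Let $Q$ be a product measure and $Q'$ any probability measure on $\{0,1\}^n$. If changing one bit changes $F$ by at most $\Lambda$, then
\begin{equation}\label{eq:marton}
|\E_{Q'}F-\E_QF|\le\Lambda\sqrt{n\,\mathrm{KL}(Q'\|Q)},
\end{equation}
where $\mathrm{KL}$ is relative entropy in bits. Let $\rho(u,A)=\min_{w\in\cP(A)}\|u-w\|_1$.

\begin{theorem}\label{thm:equiv}
Let $\bar h(\mu)=1-R$. A sequence of linear codes with rates tending to $R\in(0,1)$ is capacity-achieving for $\mu$ if and only if $\E\rho(U,A)=o(n)$.
\end{theorem}
\begin{IEEEproof}
\paragraph{Capacity implies small distance}
Write $D_t=D(u^{i\to t},\cdot)$. By~\eqref{eq:flip}, translation by $e_i$ exchanges $D_t$ and $D_{1-t}$ and preserves their average $D_{1/2}$. Hence $\E_A[D_t\log D_{1/2}]=\E_A[D_{1/2}\log D_{1/2}]$. Since $D_t-D_{1/2}=(t-\frac12)(D_1-D_0)$, Pinsker's inequality gives
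\[
\Phi(u^{i\to t})-\Phi(u^{i\to1/2})=\E_A\Bigl[D_t\log\frac{D_t}{D_{1/2}}\Bigr]\ge\tfrac12\bigl(t-\tfrac12\bigr)^2d_i(u)^2.
\]
Let $W\sim(\mu^{[\alpha]})^n$, and let $T\sim\mu$ be independent of $W$. Since $R>0$, the number $\sigma^2=\E(T-\frac12)^2$ is positive. The polynomial $G(\alpha)=\E\Phi(W)$ satisfies
\[
-G'(\alpha)=\sum_i\E\bigl[\Phi(W^{i\to T})-\Phi(W^{i\to1/2})\bigr]\ge\frac{\sigma^2}2\sum_i\E\,d_i(W)^2.
\]
Thus $0\le G(\alpha)\le G(0)=o(n)$. Fix $\varepsilon\in(0,1)$. By the mean value theorem, some $\alpha\in(0,\varepsilon)$, depending on $n$, has $-G'(\alpha)\le G(0)/\varepsilon$. For this $\alpha$, the Cauchy--Schwarz inequality gives $\sum_i\E\,d_i(W)=o(n)$.

The barycenter lies in $\cP(A)$, so~\eqref{eq:bary} shows that $\E_A[D(u,A)\rho(u,A)]\le\frac14\sum_id_i(u)$. It remains to remove the weight $D$. Reflecting one component moves a point of the cube by at most one. Hence $a\mapsto\rho(u,a+C)$ changes by at most one per bit. We apply~\eqref{eq:marton} with $Q$ uniform and $Q'(a)=2^{-n}D(u,a)$, and obtain
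\[
\E_A\rho(u,A)\le\tfrac14\sum_id_i(u)+\sqrt{n\Phi(u)}.
\]
It follows that $\E\rho(W,A)=o(n)$. We can couple $U$ and $W$ with $\E\|U-W\|_1\le\varepsilon n$. As $\varepsilon$ is arbitrary, $\E\rho(U,A)=o(n)$.

\paragraph{Small distance implies capacity}
Fix $\varepsilon\in(0,\frac12)$, and put $\tilde u_i=\varepsilon+(1-2\varepsilon)u_i$ and $\Lambda=\log(1/\varepsilon)$. The measure $Q_{\tilde u}$ arises from $Q_u$ by adding independent noise of entropy $nh(\varepsilon)$. Therefore
\begin{equation}\label{eq:noise}
H(\tilde u)\le H(u)+nh(\varepsilon),\qquad\Phi(u)\le\Phi(\tilde u)+nh(\varepsilon).
\end{equation}
The $i$-th coefficient of $L_{\tilde u}$ has absolute value at most $\Lambda$ and the same sign as $u_i-\tilde u_i$. Lemma~\ref{lem:cut}~i), applied to a point attaining $\rho(u,A)$, thus gives
\[
\log Q_{\tilde u}(A)\ge L_{\tilde u}(u)-\Lambda\rho(u,A)\ge-H(\tilde u)-\Lambda\rho(u,A).
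\]
Hence $\Psi(u)=-\E_A\log D(\tilde u,A)$ satisfies $\E\Psi(U)\le nh(\varepsilon)+o(n)$.

The measure $Q'(z)=Q_{\tilde u}(z)/D(\tilde u,z)$ gives each coset mass $2^{-k}$, and $\mathrm{KL}(Q'\|Q_{\tilde u})=\Psi(u)$. The function $F(z)=\log D(\tilde u,z)$ changes by at most $\Lambda$ per bit. Its mean is $\Phi(\tilde u)$ under $Q_{\tilde u}$ and $-\Psi(u)\le0$ under $Q'$. So~\eqref{eq:marton} gives $\Phi(\tilde u)\le\Lambda\sqrt{n\Psi(u)}$. With~\eqref{eq:noise}, we conclude that
\[
\limsup_{n\to\infty}\frac{\E\Phi(U)}n\le h(\varepsilon)+\log(1/\varepsilon)\sqrt{h(\varepsilon)}.
\]
The right-hand side tends to zero with $\varepsilon$.
\end{IEEEproof}

Next, we identify the projection. For $\beta>0$, the \emph{soft clipping} $\varphi_\beta(x)$ of $x\in\mathbb{R}$ is the unique $u\in(0,1)$ with
\begin{equation}\label{eq:soft}
u+\beta\log\frac u{1-u}=x.
\end{equation}
Let $\varphi_0$ be ordinary clipping. As $\beta$ grows from $0$ to $\infty$, the point $\varphi_\beta(x)$ moves continuously from $\varphi_0(x)$ to $1/2$. It moves strictly monotonically unless $x=1/2$. Let $\mu_\beta$ be the law of $\varphi_\beta(X_1)$. If $0<R<1-\bar h(\mu_0)$, there is therefore exactly one $\beta>0$ with $\bar h(\mu_\beta)=1-R$.

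\begin{theorem}\label{thm:soft}
Let $X$ have i.i.d.\ components with a fixed law of finite variance. Consider linear codes with rates tending to $R$, where $0<R<1-\bar h(\mu_0)$, and let $\bar h(\mu_\beta)=1-R$. Put $U_i=\varphi_\beta(X_i)$ and $p=\Pi_{\cP(A)}(X)$.
\begin{enumerate}
\item[i)] For every such sequence, $\E\|X-p\|_2^2\ge\E\|X-U\|_2^2+\E\|p-U\|_2^2-o(n)$.
\item[ii)] We have $\E\|p-U\|_2^2=o(n)$ if and only if the sequence is capacity-achieving for $\mu_\beta$. In this case, $\E\|X-p\|_2^2=\E\|X-U\|_2^2+o(n)$.
\item[iii)] The conditions in ii) hold for Reed--Muller codes.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
i) By~\eqref{eq:soft}, $X-U$ is $\beta$ times the gradient of $L_U$. Lemma~\ref{lem:cut}~i) gives
\[
\langle X-U,p-U\rangle=\beta\bigl(L_U(p)+H(U)\bigr)\le\beta\bigl(\log D(U,A)-k+H(U)\bigr).
\]
By Jensen's inequality, $\E_A\log D(U,A)\le0$. Also $\E H(U)-k=o(n)$. The claim follows by expanding $\|(X-U)-(p-U)\|_2^2$.

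ii) If $\E\|p-U\|_2^2=o(n)$, then $\E\rho(U,A)\le\sqrt n\,\E\|p-U\|_2=o(n)$, and Theorem~\ref{thm:equiv} applies. Conversely, let the sequence be capacity-achieving. A point $w$ attaining $\rho(U,A)$ has $\|U-w\|_2^2\le\rho(U,A)$, so
\[
\|X-p\|_2\le\|X-w\|_2\le\|X-U\|_2+\sqrt{\rho(U,A)}.
\]
We have $\E\|X-U\|_2^2=O(n)$ and, by Theorem~\ref{thm:equiv}, $\E\rho(U,A)=o(n)$. Hence $\E\|X-p\|_2^2\le\E\|X-U\|_2^2+o(n)$. Together with i), this proves both assertions.

iii) For fixed $\varepsilon\in(0,\frac12)$, the variables $\tilde U_i=\varepsilon+(1-2\varepsilon)U_i$ have mean entropy strictly above $1-R$. By Theorem~\ref{thm:rm}, $\tilde U\in\cP(A)$ with probability tending to one. Hence $\E\rho(U,A)\le\varepsilon n+o(n)$ for every $\varepsilon$, and Theorem~\ref{thm:equiv} applies.
\end{IEEEproof}

So the capacity-achieving codes are exactly those whose polytopes are asymptotically closest to $X$. Once $\beta$ is known, their projection is approximated by solving $n$ scalar equations, without reading the parity-check matrix.

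\section{Polytopes of Largest Volume}\label{sec:volume}

The uniform law on $[0,1]$ has mean entropy $1/(2\ln2)$. Its threshold is the rate $R_0=1-1/(2\ln2)$, and $2^{R_0}=2/\sqrt e$ is the constant of~\cite{DFM}. We now determine how much volume is possible at smaller rates. Define
\[
M(\lambda)=\int_0^12^{\lambda h(u)}\,du,\qquad
v(R)=\inf_{\lambda\ge0}\bigl(\log M(\lambda)-\lambda(1-R)\bigr).
\]
Let $\pi_\lambda$ be the law with density $2^{\lambda h}/M(\lambda)$. It is symmetric about $1/2$. The upper bound does not need linearity.

\begin{theorem}\label{thm:upper}
For every nonempty $S\subseteq\{0,1\}^n$ and every $\lambda\ge0$,
\[
\vol\cP(S)\le M(\lambda)^n\bigl(|S|/2^n\bigr)^\lambda.
\]
\end{theorem}
\begin{IEEEproof}
Choose $t\in(0,1)$ with $t\lambda\le1$. Let $x\in(0,1)^n$, $y\in\cP(S)$ and $w=(1-t)x+ty$. By Gibbs' inequality, the affinity of $L_w$ and Lemma~\ref{lem:cut}~i),
\[
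(1-t)H(x)\le-(1-t)L_w(x)=H(w)+tL_w(y)\le H(w)+t\log Q_w(S).
\]
Define $f_0(x)=2^{\lambda H(x)}$ and $g(w)=2^{\lambda H(w)}Q_w(S)^{t\lambda}$ on $(0,1)^n$, and set both to zero elsewhere. Let $f_1$ be the indicator of $\cP(S)$. We have shown that $g((1-t)x+ty)\ge f_0(x)^{1-t}f_1(y)^t$ for all $x,y$. Under this condition, the Pr\'ekopa--Leindler inequality~\cite{Gardner} states that $\int g\ge(\int f_0)^{1-t}(\int f_1)^t$. With $W\sim\pi_\lambda^n$, this reads
\[
M(\lambda)^{n(1-t)}\bigl(\vol\cP(S)\bigr)^t\le M(\lambda)^n\,\E\bigl[Q_W(S)^{t\lambda}\bigr].
\]
The components of $W$ are independent with mean $1/2$, so $\E Q_W(S)=|S|/2^n$. By Jensen's inequality, the expectation on the right is at most $(|S|/2^n)^{t\lambda}$. Rearranging gives the claim.
\end{IEEEproof}

\begin{theorem}\label{thm:volume}
Fix $R\in(0,1)$.
\begin{enumerate}
\item[i)] Reed--Muller codes $C$ with $n\to\infty$ and rates tending to $R$ satisfy $\frac1n\log\vol\cP(C)\to v(R)$. If $R>R_0$, then $\vol\cP(C)\to1$. If $R<R_0$, then $v(R)<0$.
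\item[ii)] The largest volume of a $0/1$-polytope in $\mathbb{R}^n$ with at most $2^{Rn}$ vertices is $2^{n(v(R)+o(1))}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Both upper bounds follow from Theorem~\ref{thm:upper}.

i) The derivative of $\log M(\lambda)$ is $\bar h(\pi_\lambda)$, which increases continuously and strictly from $1-R_0$ to $1$. Hence $v(R)=0$ for $R\ge R_0$, and $v(R)<0$ otherwise. If $R>R_0$, Theorem~\ref{thm:rm} for the symmetric law $\pi_0$ gives $\vol\cP(C)\to1$.

Let $R\le R_0$, and choose $\lambda^*\ge0$ with $\bar h(\pi_{\lambda^*})=1-R$. The infimum defining $v(R)$ is attained at $\lambda^*$. Fix $\lambda>\lambda^*$ and $\varepsilon>0$, and let $W\sim\pi_\lambda^n$. By Theorem~\ref{thm:rm}, symmetry and the law of large numbers, with probability tending to one,
\[
W\in\cP(C)\quad\text{and}\quad H(W)\le n\bigl(\bar h(\pi_\lambda)+\varepsilon\bigr).
\]
On this set, the density of $W$ is at most $2^{\lambda n(\bar h(\pi_\lambda)+\varepsilon)}/M(\lambda)^n$. Therefore
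\[
\liminf\tfrac1n\log\vol\cP(C)\ge\log M(\lambda)-\lambda\bigl(\bar h(\pi_\lambda)+\varepsilon\bigr).
\]
Let $\varepsilon\to0$ and $\lambda\to\lambda^*$.

ii) For large $n$, let $m=\lfloor\frac12\log n\rfloor$, and let $C$ be the largest code $\RM(r,m)$ of rate at most $R-2^m/n$. Consecutive rates differ by at most $1/\sqrt m$, so the rate of $C$ tends to $R$. Take the product of $\lfloor n/2^m\rfloor$ copies of $\cP(C)$ and a unit cube in the remaining dimensions. It has at most $2^{Rn}$ vertices, and by i) it has the required volume.
\end{IEEEproof}

\section{Numerical Values}\label{sec:values}

The experiments in~\cite{Source} use inputs from $[-a,a)^n$ with $a\ge1$. A uniform component falls into $[0,1]$ with probability $1/(2a)$, and otherwise its clipped value has entropy zero. Hence $\bar h(\mu_0)=1/(4a\ln2)$. Table~\ref{tab} evaluates this formula and involves no simulation. For example, for inputs from $[-1,1)^n$, a long Reed--Muller code with about $0.36\,n$ checks of random parity leaves the clipped point feasible with probability tending to one. No sequence of linear codes does so with $0.37\,n$ checks.

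\begin{table}[h]
\caption{Thresholds for Uniform Inputs}\label{tab}
\centering
\begin{tabular}{l|c|c}
\hline
input & checks per component & rate\\
\hline\hline
$[0,1)^n$ & 0.7213 & 0.2787\\
$[-1,1)^n$ & 0.3607 & 0.6393\\
$[-3,3)^n$ & 0.1202 & 0.8798\\
$[-5,5)^n$ & 0.0721 & 0.9279\\
$[-10,10)^n$ & 0.0361 & 0.9639\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For i.i.d.\ inputs and random parities, a clipped point can satisfy about as many checks as it has bits of entropy, and Reed--Muller codes reach this limit for every input law. Beyond it, for inputs of finite variance, soft clipping approximates the projection exactly when the codes have vanishing equivocation per bit on the associated channel. The same cuts give the optimal volume exponent of $0/1$-polytopes at every fixed rate. We have not determined the exact width of the transition, nor the behavior of a prescribed coset under an asymmetric input law.

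\end{document}
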